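# Lipschitz Classifiers and Closest Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

This article gives a short proof of the main theorem of von Luxburg and Bousquet (2004): a function of minimal Lipschitz constant which separates training data in a bounded metric space is a maximal margin hyperplane in the Arens-Eells space, and its margin is the reciprocal of that constant. The original derivation identifies the dual of this space, applies convex duality, and eliminates an offset. We replace these steps by looking at one closest pair of differently labeled points, which yields a cycle of four elementary inequalities. The hard margin representer theorem follows at once. A second closest pair argument proves the Rademacher bounds of the same paper for the Lipschitz unit ball, with smaller constants and without covering a function space. No external results are used in the proofs.

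## 1. Introduction

A support vector machine looks for a hyperplane which stays as far as possible from the training points. In a metric space $(\mathcal X,d)$ there are no hyperplanes, but one can still ask for a decision function which varies slowly. For training data $(x_i,y_i)_{i=1,\dots,n}\subset\mathcal X\times\{\pm1\}$ this leads to the problem

$$\text{minimize } L(f)\quad\text{subject to}\quad y_if(x_i)\ge1,\quad i=1,\dots,n,\tag{$*$}$$

where $f$ ranges over the bounded Lipschitz functions and $L(f)$ is the Lipschitz constant. The central result of von Luxburg and Bousquet (2004, Theorem 5) says that the two ideas agree. Once $\mathcal X$ is embedded into its Arens-Eells space, every solution of $(*)$ becomes a maximal margin hyperplane, with margin $1/L(f)$.

Their proof transforms one optimization problem into the other. It starts from the duality between separating hyperplanes and distances of convex hulls (Bennett and Bredensteiner, 2000). It then identifies the dual of the Arens-Eells space with a space of Lipschitz functions (Arens and Eells, 1956; Weaver, 1999), passes through a second isometric isomorphism to remove the base point, and finally minimizes over the offset. Hein et al. (2005) also construct classifiers through Banach space embeddings. Later work, such as Gottlieb et al. (2014), Kontorovich and Weiss (2014) and Ashlagi et al. (2026), builds on the interpretation of $1/L(f)$ as a margin. We know of no other proof of the theorem itself.

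We will see that no transformation is necessary. Let $\delta$ be the smallest distance between training points with different labels. A separating hyperplane has to cut the segment joining such a pair, so its margin is at most $\delta/2$. On the other hand, a solution of $(*)$ defines a hyperplane with margin at least $1/L(f)\ge\delta/2$. This proves the optimality of the hyperplane and the formula for its margin simultaneously.

The single estimates are familiar. In particular, the optimal value $2/\delta$ of $(*)$ and the comparison function used below are due to von Luxburg and Bousquet (2004, Lemmas 11 and 12), who derive them after their theorem and for another purpose. Our contribution is the observation that, combined with the segment, they make the duality theory unnecessary.

Section 2 contains the definitions and Section 3 the proof. In Section 4 we recover the hard margin representer theorem and the geometric statements from which the original proof started. Section 5 treats the Rademacher bounds.

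## 2. Lipschitz Functions and Molecules

Let $(\mathcal X,d)$ be a metric space of diameter $0<D<\infty$. By $L(f)$ we denote the least $L\geq 0$ with $|f(x)-f(x')|\le L\,d(x,x')$ for all $x,x'$. As $D$ is finite, all Lipschitz functions are bounded. For a nonempty set $A$, the triangle inequality shows that $d(\cdot,A):=\inf_{a\in A}d(\cdot,a)$ has Lipschitz constant at most $1$.

The theorem is about the following Banach space. Adjoin a point $e$ at distance $D$ from all points of $\mathcal X$, and call the resulting metric space $\mathcal X_0$. A *molecule* is a finitely supported real function on $\mathcal X_0$ whose values add up to zero. Such a function is a finite linear combination of differences $\mathbb 1_u-\mathbb 1_v$, and we set

$$\|m\|:=\inf\Big\{\sum_j|a_j|\,d(u_j,v_j);\ \ m=\sum_ja_j(\mathbb 1_{u_j}-\mathbb 1_{v_j})\Big\}.$$

The *Arens-Eells space* $AE(\mathcal X_0)$ is obtained by completion. A point $x\in\mathcal X$ is represented in it by $m_x:=\mathbb 1_x-\mathbb 1_e$. Directly from the definition,

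$$\|m_x-m_{x'}\|\le d(x,x').\tag{1}$$

Of the duality theory of this space we need only the easy inequality.

**Lemma 1 (Summing against a molecule)** *For a Lipschitz function $h$ on $\mathcal X_0$ and a molecule $m$ let $T_hm:=\sum_zm(z)h(z)$. Then $|T_hm|\le L(h)\|m\|$.*

**Proof** If $m=\sum_ja_j(\mathbb 1_{u_j}-\mathbb 1_{v_j})$, then $|T_hm|=|\sum_ja_j(h(u_j)-h(v_j))|\le L(h)\sum_j|a_j|d(u_j,v_j)$. Take the infimum. ■

Thus $T_h$ extends by continuity to a linear functional on $AE(\mathcal X_0)$ with $\|T_h\|\le L(h)$.

The lemma also confirms two standard facts about the setting, although our argument will not call on them. If $m(z)\ne0$ and $h$ is the distance to the rest of the support of $m$, then $T_hm\ne0$, so $\|\cdot\|$ is a norm. The choice $h=d(\cdot,x')$ gives equality in (1), so the embedding is isometric.

## 3. The Margin of the Lipschitz Classifier

From now on the training data contain both labels. We write $X^+$ and $X^-$ for the sets of positive and negative training points, and $\delta:=\min\{d(p,q);\ p\in X^+,\ q\in X^-\}$.

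### 3.1 Margins in Normed Spaces

Suppose that the training points are represented by vectors $v_1,\dots,v_n$ in a normed space $V$. A *large margin classifier*, in the sense of von Luxburg and Bousquet (2004, Equation 8), is a solution of

$$\text{minimize }\|T\|\ \text{ over } T\in V',\ b\in\mathbb R\quad\text{subject to}\quad y_i(Tv_i+b)\ge1,\quad i=1,\dots,n.\tag{2}$$

The *margin* $\rho(T,b)$ of a feasible pair is the distance from $\{v_1,\dots,v_n\}$ to the hyperplane $H=\{v;\ Tv+b=0\}$. After rescaling, every closed hyperplane which strictly separates the classes comes from a feasible pair. We do not assume that solving (2) maximizes $\rho$. Both kinds of optimality will come from the next lemma.

**Lemma 2 (Two bounds on the margin)** *If $(T,b)$ is feasible for (2) and $y_j\ne y_k$, then*

$$\frac1{\|T\|}\le\rho(T,b)\le\frac{\|v_j-v_k\|}2.$$

**Proof** The function $Tv+b$ has opposite signs at $v_j$ and $v_k$. Hence $T\neq0$, and $H$ meets the segment between these points. One of the two pieces has at most half the length of the segment, which is the upper bound. For the lower bound, every $z\in H$ and every $i$ satisfy $1\le|Tv_i+b|=|T(v_i-z)|\le\|T\|\,\|v_i-z\|$. ■

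### 3.2 The Main Theorem

We now take $V=AE(\mathcal X_0)$ and $v_i=m_{x_i}$. For a Lipschitz function $f$ on $\mathcal X$ let $f_0$ be its extension by $f_0(e)=0$, and abbreviate $T_f:=T_{f_0}$. Then $T_fm_x=f(x)$, so the pair $(T_f,0)$ has decision function $f$.

**Theorem 3 (Lipschitz classifiers have maximal margin)** *Let $\mathcal X$ be a bounded metric space, let the training data contain both labels, and let $f$ be any solution of $(*)$. Then $(T_f,0)$ solves (2), no separating hyperplane in $AE(\mathcal X_0)$ has a larger margin, and*

$$\rho(T_f,0)=\frac1{\|T_f\|}=\frac1{L(f)}=\frac\delta2.$$

**Proof** Choose $p\in X^+$ and $q\in X^-$ with $d(p,q)=\delta$. As $f(p)>0>f(q)$, both $\delta$ and $L(f)$ are positive. By Lemma 2 and (1), every feasible pair satisfies

$$\frac1{\|T\|}\le\rho(T,b)\le\frac\delta2.\tag{3}$$

The function

$$g(x):=\frac{d(x,X^-)-d(x,X^+)}{\delta}\tag{4}$$

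is at least $1$ on $X^+$ and at most $-1$ on $X^-$. So it competes in $(*)$, and $L(f)\le L(g)\le2/\delta$.

For $x\in\mathcal X$ we have $f(x)-f(p)\le f(x)\le f(x)-f(q)$, and therefore $|f(x)|\le L(f)D=L(f)\,d(x,e)$. Thus $L(f_0)\le L(f)$, and Lemma 1 gives $\|T_f\|\le L(f)$.

The pair $(T_f,0)$ is feasible, so altogether

$$\frac\delta2\le\frac1{L(f)}\le\frac1{\|T_f\|}\le\rho(T_f,0)\le\frac\delta2 .$$

Equality holds throughout. By (3), no feasible pair has a smaller norm or a larger margin. ■

## 4. Representer Theorem and Geometry

The original derivation also provides a converse and a description by convex hulls. Neither is lost on our route. The first part of the following corollary is the hard margin representer theorem (von Luxburg and Bousquet, 2004, Theorem 10).

**Corollary 4 (Solutions and their geometry)** *Assume $\delta>0$.*

1. *The function $g$ in (4), a linear combination of distances to sets of training points, solves $(*)$.*
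2. *If $(T,b)$ solves (2) in $AE(\mathcal X_0)$, then $x\mapsto Tm_x+b$ solves $(*)$.*
3. *The convex hulls of the two classes in $AE(\mathcal X_0)$ have distance $\delta$.*
4. *No isometric embedding of $\mathcal X$ into a normed space admits a separating hyperplane with margin larger than $\delta/2$.*

**Proof** Every function which is feasible for $(*)$ satisfies $2\le f(p)-f(q)\le L(f)\delta$. As $g$ is feasible with $L(g)\le2/\delta$, part 1 follows, and Theorem 3 applies to $g$.

The function in part 2 is feasible, and by (1) its Lipschitz constant is at most $\|T\|=2/\delta$.

Points $c^+$ and $c^-$ in the two convex hulls satisfy $2\le T_g(c^+-c^-)\le(2/\delta)\|c^+-c^-\|$, while $\|m_p-m_q\|\le\delta$. This is part 3.

Part 4 is the upper bound of Lemma 2. ■

The sign of $g$ is the 1-nearest neighbor rule, so this rule is a maximal margin classifier. Part 3 explains why the proof can be so short: in the Arens-Eells space, taking convex hulls does not bring the classes any closer. In other spaces it can.

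**Example 1 (Euclidean plane)** *Let $X^+=\{(-1,0),(1,0)\}$ and $X^-=\{(0,\eta)\}$ with $\eta>0$. The best separating line has margin $\eta/2$. In the Arens-Eells space the same three points are separated with margin $\sqrt{1+\eta^2}/2$.*

## 5. Error Bounds

Closest pairs also simplify the main capacity estimate for the Lipschitz classifier. Let $\mathcal X$ be totally bounded, and let $N(t)$ be the least number of balls of radius $t$ which cover it. The unit ball considered by von Luxburg and Bousquet is $B=\{f;\ L(f)\le1,\ \|f\|_\infty\le D\}$. For points $x_1,\dots,x_n$ and independent uniform signs $\sigma_i$, put

$$\hat R_n(B):=\frac1nE\sup_{f\in B}\Big|\sum_{i=1}^n\sigma_if(x_i)\Big|.$$

Its expectation over an iid sample is the Rademacher complexity $R_n(B)$.

There are two established ways to bound such quantities (see Chewi et al., 2024). Von Luxburg and Bousquet (2004, Theorem 18) apply chaining to $B$ and insert the entropy estimates of Kolmogorov and Tihomirov (1961). The other way, which goes back to Dudley (1969), moves mass through nested partitions of $\mathcal X$ and estimates second moments. With it, Boissard and Le Gouic (2014) bound the mean Wasserstein error of the empirical measure by an integral of $\sqrt N$, so the form of the bound below is not new.

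We keep the moving of mass and the second moments, but drop the partitions. Instead we repeatedly select a closest pair and control its distance by packing, as is done for greedy matchings (Avis, 1981). The additional idea is to select only among points which carry little mass.

**Theorem 5 (Rademacher complexity of the Lipschitz ball)** *For all $x_1,\dots,x_n\in\mathcal X$,*

$$\hat R_n(B)\le4\int_0^D\sqrt{\min\Big\{\frac12,\frac{N(u/2)}n\Big\}}\;du.$$

**Proof** Start with $n$ piles of indices, the pile $\{i\}$ being located at $x_i$. When $k\ge2$ piles are left, call a pile *light* if it has at most $2n/k$ elements. More than $k/2$ piles are light, hence at least two. Choose two light piles whose locations $a_k,b_k$ have the smallest distance $r_k$. Move the first one, $I_k$, from $a_k$ to $b_k$ and unite it with the second.

In the end a single pile $I_1=\{1,\dots,n\}$ remains at some point $a_1$. Put $r_1:=D$ and $S_k:=\sum_{i\in I_k}\sigma_i$. Following each index along its moves gives

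$$\sum_{i=1}^n\sigma_if(x_i)=f(a_1)S_1+\sum_{k=2}^n\big(f(a_k)-f(b_k)\big)S_k.$$

For $f\in B$, this is at most $\sum_kr_k|S_k|$ in absolute value. The piles do not depend on the signs, so $E|S_k|\le(ES_k^2)^{1/2}=|I_k|^{1/2}\le\sqrt{2n/k}$ for all $k\geq1$. Hence

$$\hat R_n(B)\le\sqrt{\frac2n}\,\sum_{k=1}^n\frac{r_k}{\sqrt k}=\sqrt{\frac2n}\int_0^D\sum_{k:\,r_k>u}\frac1{\sqrt k}\;du.$$

If $k\ge2$ and $r_k>u$, no ball of radius $u/2$ contains two of the light piles of stage $k$, and so $k<2N(u/2)$. For $k=1$ this inequality is trivial. The last sum therefore involves only indices $k\le K:=\min\{n,2N(u/2)\}$, and is at most $2\sqrt K$. ■

In the next statement, an integral is zero if its lower limit exceeds its upper limit.

**Corollary 6 (The bounds of von Luxburg and Bousquet)** *Let $\ell(u):=\log(2\lceil2D/u\rceil+1)$. For every $\varepsilon>0$,*

$$R_n(B)\le2\varepsilon+\frac{4\sqrt2}{\sqrt n}\int_{\varepsilon/4}^{4D}\sqrt{N(u/4)\,\ell(u)}\;du$$

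*and*

$$R_n(B)\le2\varepsilon+\frac{4\sqrt2}{\sqrt n}\int_{\varepsilon/4}^{2D}\sqrt{N(u/2)\log2+\ell(u)}\;du.$$

**Proof** In Theorem 5, use the first term of the minimum for $u\le\varepsilon/4$ and the second one otherwise. Averaging over the sample gives

$$R_n(B)\le\frac\varepsilon{\sqrt2}+\frac4{\sqrt n}\int_{\varepsilon/4}^D\sqrt{N(u/2)}\;du.$$

As $\ell(u)>\log2>1/2$ and $N(u/4)\ge N(u/2)$, the integrands in both claims are at least $\sqrt{N(u/2)/2}$. ■

The second bound was originally stated for connected and centered spaces. The proof shows that neither assumption is needed.

## 6. Discussion

We proved the large margin theorem for Lipschitz classifiers in its original setting: for every bounded metric space, for every solution of $(*)$, and against all hyperplanes with arbitrary offset. From the original derivation we retained two one-line estimates, namely Lemma 1 and the bound $|f|\le L(f)D$ for a function which changes sign. The description of the dual space, the isomorphism between the two Lipschitz spaces, the auxiliary norm on Lipschitz functions, the convex hull duality and the minimization over the offset have all disappeared. Even the isometry of the embedding and the formula for the distance from a point to a hyperplane are not used.

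The argument relies on the function (4) being admissible. If $(*)$ is restricted to a subspace, for instance to the affine functions in Example 1, a closest pair need no longer determine the optimum, and convex duality remains the natural tool. The soft margin problem is not determined by a closest pair either. Its representer theorem is already a direct application of Lipschitz extension, and we do not claim to simplify it.
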